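# A Short Proof of Stable Sparse Recovery via $\ell_q$-minimization for $0<q\le 1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Foucart and Lai on the recovery of almost sparse vectors from inaccurate measurements by $\ell_q$-minimization. The error vector is neither cut into a sequence of blocks nor written as a convex combination of sparse vectors, and the isometry assumption is used on a single set of columns. The proof works under a condition weaker than the original one. With a few more lines, it also reaches the condition of Cai and Zhang, which is sharp for $q=1$.

## 1 Introduction

This paper concerns the reconstruction of a vector $\mathbf x\in\mathbb R^N$ from measurements $\mathbf y=A\mathbf x$, where $A$ is an $m\times N$ matrix with $m<N$. The vector $\mathbf x$ is assumed to be exactly or nearly $s$-sparse. Here $1\le s\le N$, and a vector $\mathbf z$ is called $s$-sparse if the number $\|\mathbf z\|_0$ of its nonzero components is at most $s$. Given $0<q\le1$, one attempts the reconstruction by solving

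$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_q\qquad\text{subject to}\quad A\mathbf z=\mathbf y. \tag{P$_q$}$$

Let $\alpha_k$ be the largest and $\beta_k$ the smallest nonnegative numbers such that

$$\alpha_k\|\mathbf z\|_2\le\|A\mathbf z\|_2\le\beta_k\|\mathbf z\|_2\qquad\text{for all $k$-sparse }\mathbf z, \tag{1}$$

and set $\gamma_k:=\beta_k^2/\alpha_k^2$, with $\gamma_k:=+\infty$ if $\alpha_k=0$. The Restricted Isometry Constant of [6] is $\delta_k=\max\{1-\alpha_k^2,\ \beta_k^2-1\}$, so that $\gamma_k\le(1+\delta_k)/(1-\delta_k)$ when $\delta_k<1$. Foucart and Lai [8, Theorem 3.1] proved that the condition

$$\gamma_{2t}-1<4(\sqrt2-1)\Big(\frac ts\Big)^{1/q-1/2}\qquad\text{for some integer }t\ge s \tag{2}$$

makes $\ell_q$-minimization exact on $s$-sparse vectors, and stable under both defects of sparsity and measurement errors. For $t=s$, it covers $\delta_{2s}<0.453$.

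Two methods are commonly used for results of this kind. The first one, found in [5], [4], and [8], sorts the error vector, cuts it into blocks of equal size, and compares each block with the previous one. Its short textbook version [9, Theorem 6.9] treats $q=1$ and needs $\delta_{2s}<1/3$. To reach (2), Foucart and Lai estimate two cross terms for each block and then solve a quadratic inequality in two unknowns. The improvements in [7], [1], and [10] rest on finer comparisons of norms.

The second method is due to Cai and Zhang [2, 3]; see also Xu and Xu [13]. An induction on the size of the support shows that the small components of the error form a convex combination of sparse vectors. Once this is granted, exact recovery for $q=1$ and $\delta_{2s}<1/2$ follows quickly, as in [13, Section 3]. The sharp condition $\delta_{2s}<1/\sqrt2$ is obtained in [3] by inserting the combination into a quadratic identity with two tuned parameters. Song and Xia [12] carried this argument over to $q<1$.

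The proof given here dispenses with the blocks, the convex decomposition, and the quadratic computations. We separate the error into a large part $\mathbf u$ and a small part by a threshold, as in [3] and [12]. We then select the largest components of $A^\top A\mathbf u$, rather than those of the error, and one line of calculation disposes of the small part. That line is a discrete form of the classical bathtub principle [11, Theorem 1.14]. It is the dual counterpart of the decomposition in [3] and [13], and the resulting bound on the cross term goes back to [2]. Large components of vectors of the form $A^\top\mathbf w$ also play a role in the dual certificates of [6]. Our contribution is thus the shortened argument, not its individual ingredients, all of which are proved below. In Section 2, we state the result for perfect data and explain the idea. In Section 3, we prove the full theorem. In Section 4, which is not needed for that theorem, we show that the same argument reaches the conditions of [3] and [12].

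## 2 Exact recovery from perfect data

The constant $4(\sqrt2-1)\approx1.657$ in (2) can be replaced by $2$ at no cost. We state the result first for sparse vectors and exact measurements.

**Theorem 2.1** *Let $0<q\le1$, and suppose that*

$$\gamma_{2t}-1<2\Big(\frac ts\Big)^{1/q-1/2}\qquad\textit{for some integer }t\ge s. \tag{3}$$

*Then each $s$-sparse vector $\mathbf x$ is the only solution of* (P$_q$) *with $\mathbf y=A\mathbf x$.*

The choices $t=s$ and $t=s+1$ give the two corollaries drawn in [8, Section 2], the first one in a slightly stronger form.

**Corollary 2.1** *If $\gamma_{2s}<3$, and in particular if $\delta_{2s}<1/2$, then* (P$_q$) *recovers all $s$-sparse vectors for every $0<q\le1$.*

**Corollary 2.2** *If $\gamma_{2s+2}$ is finite, then* (P$_q$) *recovers all $s$-sparse vectors for every sufficiently small $q>0$.*

Theorem 2.1 is the case $\theta=0$, $\sigma_s(\mathbf x)_q=0$ of Theorem 3.1 below. The idea of the proof is easiest to see in this case, where the error $\mathbf v$ lies in the null-space of $A$. Scale $\mathbf v$ so that the numbers $|v_i|^q$ outside the support of $\mathbf x$ add up to $t$. If $k$ of these numbers exceed $1$, then the remaining components there have absolute values at most $1$ and total $\ell_1$-norm at most $t-k$. A linear functional cannot be larger on such a vector than on a suitable vector with at most $t-k$ nonzero components, all equal to $\pm1$. Only one functional has to be considered. Hence only $s+k+(t-k)\le2t$ columns of $A$ are involved, whatever the value of $k$.

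## 3 Approximate recovery from inaccurate data

From now on, $\mathbf x\in\mathbb R^N$ is arbitrary, and the data satisfy $\|A\mathbf x-\mathbf y\|_2\le\beta_{2s}\,\theta$ for some $\theta\ge0$. As in [8], we consider the problem

$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_q\qquad\text{subject to}\quad\|A\mathbf z-\mathbf y\|_2\le\beta_{2s}\,\theta. \tag{P$_{q,\theta}$}$$

It has a solution, since the feasible set is closed and nonempty and the objective is continuous and coercive. We write $\sigma_s(\mathbf x)_q:=\inf_{\|\mathbf z\|_0\le s}\|\mathbf x-\mathbf z\|_q$. For an index set $S$ with complement $\overline S$, the vector $\mathbf z_S$ agrees with $\mathbf z$ on $S$ and is zero on $\overline S$.

**Theorem 3.1** *Let $0<q\le1$, and suppose that Condition (3) holds, as it does under Condition (2). Then every solution $\mathbf x^*$ of* (P$_{q,\theta}$) *satisfies*

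$$\|\mathbf x-\mathbf x^*\|_q\le C_1\,\sigma_s(\mathbf x)_q+D_1\,s^{1/q-1/2}\,\theta, \tag{4}$$

$$\|\mathbf x-\mathbf x^*\|_2\le C_2\,\frac{\sigma_s(\mathbf x)_q}{t^{1/q-1/2}}+D_2\,\theta, \tag{5}$$

*with constants $C_1,D_1,C_2,D_2$ determined by $q$, $\gamma_{2t}$, and $s/t$ alone.*

**Proof.** We write $\alpha,\beta,\gamma,\sigma$ for $\alpha_{2t},\beta_{2t},\gamma_{2t},\sigma_s(\mathbf x)_q$, and we set

$$\kappa:=\frac1q-\frac12,\qquad\rho:=\frac{\gamma-1}2,\qquad\mu:=\rho\,\Big(\frac st\Big)^{\kappa}.$$

Condition (3) says that $\mu<1$. Let $S$ index $s$ largest components of $\mathbf x$ in absolute value, so that $\|\mathbf x_{\overline S}\|_q=\sigma$, and let $\mathbf v:=\mathbf x-\mathbf x^*$. Since $\mathbf x$ and $\mathbf x^*$ are both feasible, we have $\|A\mathbf v\|_2\le2\beta_{2s}\theta\le2\beta\theta$.

We shall use once the standard inequality

$$\langle A\mathbf a,A\mathbf b\rangle\le\frac{\beta^2-\alpha^2}2\,\|\mathbf a\|_2\|\mathbf b\|_2, \tag{6}$$

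valid when $\mathbf a$ and $\mathbf b$ have disjoint supports of total size at most $2t$. It is enough to check it for unit vectors, for which $4\langle A\mathbf a,A\mathbf b\rangle=\|A(\mathbf a+\mathbf b)\|_2^2-\|A(\mathbf a-\mathbf b)\|_2^2\le2\beta^2-2\alpha^2$.

**Step 1: Large and small components of the error.**
Define

$$h:=t^{-1/q}\|\mathbf v_{\overline S}\|_q,\qquad L:=\{i\in\overline S:|v_i|>h\},\qquad R:=\overline S\setminus L,\qquad r:=t-|L|.$$

We have

$$|L|\,h+\|\mathbf v_R\|_1=\sum_{i\in\overline S}\min\{|v_i|,h\}\le\sum_{i\in\overline S}|v_i|^q\,h^{1-q}=t\,h.$$

It follows that $r\ge0$ (if $h=0$, then $L$ is empty) and that

$$\|\mathbf v_R\|_\infty\le h,\qquad\|\mathbf v_R\|_1\le r\,h. \tag{7}$$

**Step 2: Estimate of the large components.**
Set $\mathbf u:=\mathbf v_{S\cup L}$ and $\mathbf g:=A^\top A\mathbf u$. Let $T\subseteq R$ index $r$ largest values among the $|g_i|$, $i\in R$, and let $\tau$ be the largest remaining value. If $|R|\le r$, take $T:=R$ and $\tau:=0$. The difference $|g_i|-\tau$ is nonnegative on $T$ and nonpositive on $R\setminus T$, so (7) gives

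$$\sum_{i\in R}|g_i||v_i|=\sum_{i\in R}(|g_i|-\tau)|v_i|+\tau\|\mathbf v_R\|_1\le h\sum_{i\in T}(|g_i|-\tau)+\tau rh=h\|\mathbf g_T\|_1\le\sqrt t\,h\,\|\mathbf g_T\|_2. \tag{8}$$

The vectors $\mathbf u$ and $\mathbf g_T$ have disjoint supports of total size at most $s+|L|+r=s+t\le2t$. Since $\|\mathbf g_T\|_2^2=\langle A\mathbf u,A\mathbf g_T\rangle$, the inequality (6) yields $\|\mathbf g_T\|_2\le\frac12(\beta^2-\alpha^2)\|\mathbf u\|_2$. Using $\mathbf u=\mathbf v-\mathbf v_R$ and (8), we obtain

$$\alpha^2\|\mathbf u\|_2^2\le\|A\mathbf u\|_2^2=\langle A\mathbf u,A\mathbf v\rangle-\langle\mathbf g,\mathbf v_R\rangle\le\Big(2\beta^2\theta+\frac{\beta^2-\alpha^2}2\,\sqrt t\,h\Big)\|\mathbf u\|_2,$$

and therefore

$$\|\mathbf u\|_2\le\rho\,\sqrt t\,h+2\gamma\theta=\rho\,t^{-\kappa}\|\mathbf v_{\overline S}\|_q+2\gamma\theta. \tag{9}$$

**Step 3: Use of minimality and conclusion.**
The triangle inequality for $\|\cdot\|_q^q$ and the bound $\|\mathbf x^*\|_q\le\|\mathbf x\|_q$ give, in the usual way,

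$$\|\mathbf v_{\overline S}\|_q^q\le\sigma^q+\|\mathbf x^*_{\overline S}\|_q^q\le\sigma^q+\|\mathbf x\|_q^q-\|\mathbf x^*_S\|_q^q\le2\sigma^q+\|\mathbf v_S\|_q^q=:M. \tag{10}$$

With $e:=2\gamma s^\kappa\theta$, Hölder's inequality and (9) give

$$\|\mathbf v_S\|_q\le s^\kappa\|\mathbf u\|_2\le\mu\|\mathbf v_{\overline S}\|_q+e. \tag{11}$$

Hence $M\le2\sigma^q+\mu^qM+e^q$, and consequently

$$\|\mathbf v\|_q^q\le2M\le\frac{2\,(2\sigma^q+e^q)}{1-\mu^q}\le\frac{6}{1-\mu^q}\,(\sigma+e)^q.$$

This is (4), with $C_1:=\big(6/(1-\mu^q)\big)^{1/q}$ and $D_1:=2\gamma C_1$. Finally, (7) implies $\|\mathbf v_R\|_2\le\sqrt t\,h$, so that by (9)

$$\|\mathbf v\|_2\le\|\mathbf u\|_2+\|\mathbf v_R\|_2\le(1+\rho)\,t^{-\kappa}\|\mathbf v_{\overline S}\|_q+2\gamma\theta. \tag{12}$$

In view of (4) and of $s\le t$, this gives (5), with $C_2:=(1+\rho)C_1$ and $D_2:=(1+\rho)D_1+2\gamma$. ■

**Remark.** The constants above were chosen for brevity, but the explicit values in [8] are not lost. They are computed there from (10) and from the two inequalities

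$$\|\mathbf v_S\|_q\le\tfrac{1+\sqrt2}2\,\mu\,\|\mathbf v_{\overline S}\|_q+\lambda s^\kappa\theta,\qquad\|\mathbf v\|_2\le\nu\,t^{-\kappa}\|\mathbf v_{\overline S}\|_q+2\lambda\theta,$$

where $\lambda=(1+\sqrt2)\gamma$ and $\nu=(\lambda+1-\sqrt2)/2$. These follow from (11) and (12), because $\lambda\ge2\gamma$ and $\nu=1+(1+\sqrt2)\rho\ge1+\rho$.

## 4 Weakening of the sufficient condition

Step 2 involves at most $s+t$ columns of $A$, and it estimates $\|A\mathbf u\|_2$ and $\|\mathbf g_T\|_2$ separately. We now estimate them together, using the familiar spectral form of (1); see [9, Chapter 6].

**Theorem 4.1** *Let $0<q\le1$, and suppose that, for some integer $t\ge s$, the number $\gamma_{s+t}$ is finite and satisfies*

$$\gamma_{s+t}-1<2\sqrt{\gamma_{s+t}}\,\Big(\frac ts\Big)^{1/q-1/2}. \tag{13}$$

*Then every solution of* (P$_{q,\theta}$) *satisfies (4) and (5), with constants determined by $q$, $\gamma_{s+t}$, and $s/t$ alone.*

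**Proof.** We keep the previous notation, except that $\alpha,\beta,\gamma$ now have index $s+t$ and that $\rho:=(\gamma-1)/(2\sqrt\gamma)$. We still have $\mu=\rho\,(s/t)^\kappa<1$ and $\|A\mathbf v\|_2\le2\beta\theta$. Step 1, the inequality (8), and Step 3 are unchanged. It is therefore enough to prove (9) for the new value of $\rho$, and we may assume that $\mathbf u\ne0$.

Set $c:=(\beta^2+\alpha^2)/2$, $d:=(\beta^2-\alpha^2)/2$, and $U:=S\cup L\cup T$. Let $A_U$ consist of the columns of $A$ indexed by $U$. Since $|U|\le s+t$, the eigenvalues of the symmetric matrix $cI-A_U^\top A_U$ lie in $[-d,d]$. The vector $\mathbf w:=c\,\mathbf u-\mathbf g$ thus satisfies $\|\mathbf w_U\|_2\le d\|\mathbf u\|_2$. As $\mathbf w=-\mathbf g$ on $R$, the bound (8) and the Cauchy–Schwarz inequality give

$$c\|\mathbf u\|_2^2-\langle A\mathbf u,A\mathbf v\rangle=\langle\mathbf w,\mathbf v\rangle\le\|\mathbf w_{S\cup L}\|_2\|\mathbf u\|_2+\|\mathbf w_T\|_2\sqrt t\,h\le d\,\|\mathbf u\|_2\sqrt{\|\mathbf u\|_2^2+th^2}.$$

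It follows that

$$f(\|\mathbf u\|_2)\le2\beta^2\theta,\qquad\text{where}\quad f(\xi):=c\,\xi-d\sqrt{\xi^2+th^2}.$$

The function $f$ has slope at least $c-d=\alpha^2$, and it vanishes at $\xi=d\sqrt t\,h/\sqrt{c^2-d^2}=\rho\sqrt t\,h$. Hence $\|\mathbf u\|_2\le\rho\sqrt t\,h+2\beta^2\theta/\alpha^2$, which is (9). ■

**Remark.** The new value of $\rho$ is at most $\delta_{s+t}/(1-\delta_{s+t}^2)^{1/2}$ when $\delta_{s+t}<1$, a ratio that already appears in [1]. Condition (13) therefore holds whenever

$$\delta_{s+t}<\Big(1+\big(s/t\big)^{2/q-1}\Big)^{-1/2}.$$

This is the condition of Song and Xia [12]. Their stability estimate differs from (4) and (5), in that it involves the spectral norm of $A$ and requires an enlarged constraint. For $q=1$, one obtains the condition $\delta_{s+t}<\sqrt{t/(s+t)}$ of Cai and Zhang, which is shown in [3, Theorem 2.2] to be sharp for large $s$. For $t=s$, one obtains $\delta_{2s}<1/\sqrt2$ for every $0<q\le1$. We do not claim optimality when $q<1$, and refer to [14] for the optimal bound on $\delta_{2s}$ in that case.
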